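\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof for Exact ABC using Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) replaces an intractable likelihood by a smoothed version of it, which biases the resulting inference. Tran and Kohn remove this bias by randomly truncating a telescoping series of kernel estimates, and their main theorem states that the result is an unbiased likelihood estimator with finite variance. Their proof relies on the debiasing theorem of Rhee and Glynn. This note gives a short, self-contained proof. One summation by parts turns the estimation error into a series of orthogonal terms with mean zero, from which both conclusions can be read off. We also show that the theorem as printed omits a tail condition. The condition is automatic for bounded densities and for the usual kernels, and it is necessary, so the proof covers every case in which the printed statement is true. The accompanying limit theorem for importance sampling is proved as well, with corrected moment conditions.

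\medskip
\noindent\textbf{Keywords.} Approximate Bayesian Computation, Debiasing, Orthogonal series, Summation by parts
\end{abstract}

\section{Introduction}

Let $s_\obs\in\R^d$ be an observed summary statistic with model density $p(s|\theta)$, and let $p(\theta)$ be a prior. The quantities of interest in a Bayesian analysis are posterior expectations
\begin{equation}\label{eq:target}
\E_\pi(\varphi)=\int\varphi(\theta)\pi(\theta)\,\dd\theta,
\qquad \pi(\theta)=\frac{p(\theta)p(s_\obs|\theta)}{p(s_\obs)}.
\end{equation}
When the model can be simulated but its density cannot be evaluated, ABC estimates $p(s_\obs|\theta)$ by averaging $K_\eps(s-s_\obs)$ over simulated values of $s$, where $K$ is a kernel and $K_\eps(h)=\eps^{-d}K(h/\eps)$. A fixed bandwidth $\eps>0$ generally leaves a bias.

\citet{TK} eliminate the bias with the randomization of \citet{McLeish} and \citet{RG}. Unbiased kernel density estimates based on randomization go back to \citet{Rychlik}. The main result of Tran and Kohn, their Theorem~1, is that their likelihood estimator is unbiased and has finite variance. Their Theorem~2 applies it to importance sampling for \eqref{eq:target}.

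The existing proof of the main result has two parts. The first is an asymptotic expansion of the mean squared error of a kernel estimate. The second, which Tran and Kohn cite without proof, is Theorem~1 of \citet{RG}; see \citet{Vihola} for a proof within a more general framework. That proof works with the increments of the telescoping series. These are correlated, so it has to evaluate a double sum and then establish convergence along a specially chosen subsequence.

The idea of this note is to take differences of the random weights instead of differences of the estimates. The differenced weights are orthogonal, so there are no cross terms and no subsequence is needed. For the kernel part, two inequalities of the classical kind \citep{Rosenblatt,Parzen} replace the expansions. The whole argument consists of the first two proofs in the Appendix.

The orthogonality itself is familiar in survival analysis, where it is the martingale property associated with a single random time. It appears in \citet{EJ} and in the theory of inverse probability weighting \citep{RR,Tsiatis}. The closest work on debiasing is \citet{Kahale}, who obtains necessary and sufficient conditions for the Rhee--Glynn estimators to be square integrable. We claim no novelty for the statement of Proposition~\ref{prop:debias} below. What this note offers is the short derivation, together with the exact range of validity of the ABC theorem.

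\section{Debiasing using an orthogonal series}

Let $\zeta_0,\zeta_1,\dots$ be estimators of a constant $\lambda$, with arbitrary dependence among them. Throughout, $T$ takes values in $\{0,1,2,\dots\}$, is independent of the sequence $(\zeta_k)$, and has $P(T\ge k)>0$ for all $k$. Write
\[
\varpi_k:=1/P(T\ge k),\qquad v_k:=\varpi_{k+1}-\varpi_k ,
\]
so that $0\le v_k\le\varpi_{k+1}$. In sums weighted by $v_k$, terms with $v_k=0$ count as zero. The debiased estimator is
\begin{equation}\label{eq:estimator}
\wh\lambda:=\zeta_0+\sum_{k=1}^T\varpi_k(\zeta_k-\zeta_{k-1}).
\end{equation}

\begin{proposition}[cf.\ \citealp{RG,Kahale}]\label{prop:debias}
If
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty v_k\,\E\big((\zeta_k-\lambda)^2\big)<\infty,
\end{equation}
then $\E(\wh\lambda)=\lambda$, and $\V(\wh\lambda)$ equals the sum in \eqref{eq:sum}.
\end{proposition}

The version quoted by Tran and Kohn assumes \eqref{eq:sum} with the larger weight $\varpi_{k+1}$ in place of $v_k$. Under that assumption, their variance formula is a rearrangement of \eqref{eq:sum}.

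\section{Exact ABC}

\subsection{Unbiasedness of the likelihood estimator}\label{sec:likelihood}

Fix $\theta$, positive bandwidths $\eps_k\downarrow0$ and sample sizes $n_k\uparrow\infty$. For each $k$, let $s_1^k,\dots,s_{n_k}^k$ be independent draws from $p(\cdot|\theta)$. Draws may be shared between different values of $k$. Put
\[
\zeta_k:=\frac1{n_k}\sum_{i=1}^{n_k}K_{\eps_k}(s_i^k-s_\obs),
\]
and let $\wh p(s_\obs|\theta)$ be the estimator \eqref{eq:estimator} formed from these $\zeta_k$. We make three assumptions.
\begin{enumerate}
\item[(A1)] $K$ is a probability density on $\R^d$ with $\int xK(x)\,\dd x=0$, and both $\sigma_K^2:=\int|x|^2K(x)\,\dd x$ and $R_K:=\int K^2(x)\,\dd x$ are finite.
\item[(A2)] The function $s\mapsto p(s|\theta)$ is twice differentiable.
\item[(A3)] $\sum_{k\ge0}\varpi_{k+1}r_k<\infty$, where $r_k:=\eps_k^4+1/(n_k\eps_k^d)$.
\end{enumerate}
These are the hypotheses of Theorem~1 of \citet{TK}, except that their condition $\int|x|^2K^2(x)\,\dd x<\infty$ is not needed.

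With or without that condition, the hypotheses do not control draws that land far from $s_\obs$, and Section~\ref{sec:spikes} shows that the estimator can then fail to be integrable. To isolate those draws, let $B$ be a ball centred at $s_\obs$ on which $p(\cdot|\theta)$ is bounded. By continuity any finite positive radius will do, and we allow $B=\R^d$ if the density is bounded. The contribution to $\zeta_k$ from outside $B$ is
\[
\eta_k:=\frac1{n_k}\sum_{i=1}^{n_k}K_{\eps_k}(s_i^k-s_\obs)\,\one\{s_i^k\notin B\}.
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $\wh p(s_\obs|\theta)$ has mean $p(s_\obs|\theta)$ and finite variance in each of the following cases:
\begin{enumerate}
\item[(a)] $p(\cdot|\theta)$ is bounded;
\item[(b)] $|x|^{d+2}K(x)$ is bounded;
\item[(c)] more generally, for some $B$ as above,
\begin{equation}\label{eq:tail}
\sum_{k=0}^\infty v_k\,\E(\eta_k^2)<\infty.
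\end{equation}
\end{enumerate}
\end{theorem}

Case (b) includes the Gaussian kernel and all bounded kernels with compact support. For these kernels the theorem of Tran and Kohn therefore holds exactly as printed. The next result, which is not used in proving Theorem~\ref{thm:main}, shows that case (c) leaves nothing out.

\begin{proposition}\label{prop:necessary}
Assume (A1)--(A3). If $\wh p(s_\obs|\theta)$ has mean $p(s_\obs|\theta)$ and finite variance, then \eqref{eq:tail} holds for every $B$ as above.
\end{proposition}

For $\rho,\tau\in(0,1)$ and $q=\tau(1-\rho)$, Tran and Kohn propose the design
\begin{equation}\label{eq:design}
P(T=k)=\rho(1-\rho)^k,\qquad \eps_k=q^{(k+1)/4},\qquad n_k=\big\lceil q^{-(k+1)(1+d/4)}\big\rceil .
\end{equation}
It satisfies (A3) because $\varpi_{k+1}r_k\le2\tau^{k+1}$. We use it in the examples.

\subsection{Importance sampling with the estimated likelihood}

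Suppose that $0<p(s_\obs)<\infty$ and that the likelihood estimator is unbiased for every $\theta$. Let $g_\IS$ be a density that is positive wherever $\pi$ is. Independently for $i=1,\dots,M$, draw $\theta_i\sim g_\IS$, generate $\wh p(s_\obs|\theta_i)$, and set
\[
\wh w_i:=\frac{\wh p(s_\obs|\theta_i)\,p(\theta_i)}{g_\IS(\theta_i)},\qquad \varphi_i:=\varphi(\theta_i).
\]
The estimators of $p(s_\obs)$, of $\mu:=\E_\pi(\varphi)$ and of the asymptotic variance are
\[
\wh p(s_\obs):=\frac1M\sum_{i=1}^M\wh w_i,\qquad
\wh\mu:=\frac{\sum_{i}\varphi_i\wh w_i}{\sum_{i}\wh w_i},\qquad
\wh\sigma_\varphi^2:=\frac{\sum_{i}(\varphi_i-\wh\mu)^2\wh w_i^2}{M\,\wh p(s_\obs)^2}.
\]

\begin{theorem}\label{thm:is}
Suppose that $\E|\wh w_1|$ and $\E|\varphi_1\wh w_1|$ are finite, and let $M\to\infty$.
\begin{enumerate}
\item[(i)] Almost surely, $\wh p(s_\obs)\to p(s_\obs)$ and $\wh\mu\to\mu$.
\item[(ii)] If $\sigma_\varphi^2:=\E\big((\varphi_1-\mu)^2\wh w_1^2\big)/p(s_\obs)^2$ is finite, then $\sqrt M(\wh\mu-\mu)\to\N(0,\sigma_\varphi^2)$ in distribution.
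\item[(iii)] If $\sigma_\varphi^2$ is finite, then $\wh\sigma_\varphi^2\to\sigma_\varphi^2$ in probability. The convergence is almost sure if also $\E(\wh w_1^2)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Conditioning on $\theta_1$ turns $\sigma_\varphi^2$ into the expression in Theorem~2 of \citet{TK}. That theorem assumes only $\E_\pi|\varphi|<\infty$ for (i) and $\E(\varphi_1^2\wh w_1^2)<\infty$ for (ii). The first condition would suffice for non-negative weights, but here the weights can be negative. The second implies all our moment conditions once it is also imposed on the constant function $1$. Section~\ref{sec:gauss} shows that neither suffices as printed.
\end{remark}

\section{Examples}

\subsection{A kernel with spikes}\label{sec:spikes}

This example shows that \eqref{eq:tail} does not follow from the printed hypotheses. Take $d=1$ and the design \eqref{eq:design}. Let $\psi\ge0$ be a smooth, even, non-zero function supported in $[-1/4,1/4]$, and define
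\[
K(x):=c\sum_{j\in\mathbb Z}2^{|j|}\psi\big(8^{|j|}(x-j)\big),\qquad
p(s|\theta):=c'K^2\Big(\frac{s-\theta}{\eps_0}\Big),
\]
where $c$ and $c'$ are normalising constants. The sum is locally finite and its terms have disjoint supports. Hence $K$ is smooth and even, and the $j$th term contributes a constant multiple of $2^{(m-3)|j|}$ to $\int K^m$. It follows that $\int(1+x^2)K^m(x)\,\dd x<\infty$ for $m=1,2$, while $\int K^3=\infty$.

All the hypotheses of Tran and Kohn hold. However, at $\theta=s_\obs$ we have $\E(\zeta_0)=c'\int K^3=\infty$. The estimator equals $\zeta_0$ when $T=0$, so $\E|\wh p(s_\obs|\theta)|\ge\rho\,\E(\zeta_0)=\infty$.

\subsection{A Gaussian model}\label{sec:gauss}

This example concerns the moment conditions in Theorem~\ref{thm:is}. Let $s\sim\N(\theta,1)$ and $s_\obs=0$, let the prior and the kernel be standard normal, and use the design \eqref{eq:design}. Then $\pi(\theta)\propto e^{-\theta^2}$. Take $g_\IS=\N(0,1/4)$. The model density and its second derivative are bounded uniformly in $\theta$, so the proof of Theorem~\ref{thm:main}, with $B=\R$, gives $\sup_\theta\E\big(\wh p(s_\obs|\theta)^2\big)<\infty$. In particular $\E|\wh w_1|<\infty$, and $\wh p(s_\obs)\to p(s_\obs)$ almost surely.

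First let $\varphi(\theta)=e^{\theta^2}/(1+\theta^2)$, for which $\E_\pi|\varphi|<\infty$. Keeping only the event $T=0$ gives
\[
\E|\varphi_1\wh w_1|\ge\frac{\rho}{2\pi\sqrt{1+\eps_0^2}}\int\varphi(\theta)\exp\Big(-\frac{\theta^2}2-\frac{\theta^2}{2(1+\eps_0^2)}\Big)\dd\theta=\infty .
\]
By the second Borel--Cantelli lemma, almost surely $|\varphi_M\wh w_M|>M$ infinitely often. So $M^{-1}\sum_i\varphi_i\wh w_i$ has no finite limit, and neither does $\wh\mu$.

Next let $\varphi(\theta)=\one\{|\theta|\le1\}$, for which $\E(\varphi_1^2\wh w_1^2)<\infty$. The ratio $\pi(\theta)^2/g_\IS(\theta)$ is constant and $\mu>0$, so Jensen's inequality gives
\[
\sigma_\varphi^2\ge\int(\varphi(\theta)-\mu)^2\frac{\pi(\theta)^2}{g_\IS(\theta)}\,\dd\theta=\infty .
\]

\section{Discussion}

The simplification comes from the way the infinite series is approximated. The argument of Rhee and Glynn, as developed in \citet[Theorem~7, Example~10 and Lemma~29]{Vihola}, cuts off \eqref{eq:estimator} at level $m$, which amounts to replacing every later $\zeta_k$ by $\zeta_m$. Each term of the second moment then involves $\E((\zeta_k-\zeta_m)^2)$ and changes with $m$. This is why that argument needs a subsequence, and then a further limit to identify the variance. The partial sums of our series \eqref{eq:parts} instead replace every later $\zeta_k$ by $\lambda$. Raising $m$ then adds one orthogonal term and leaves the others unchanged. We have not examined the proofs in \citet{Kahale}, and this comparison does not extend to them.

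Other short derivations assume more. \citet{McLeish} takes the interchange of sum and expectation as a proviso. \citet{GR} and \citet[Proposition~1.1]{ARV} require the increments to be absolutely summable in $L^1$ and $L^2$ respectively, whereas (A3) is a condition on squared errors. Orthogonality is what allows square summability to be used directly.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:debias}]
Let $H_k:=\varpi_k\one\{T\ge k\}$ and $D_k:=H_k-H_{k+1}$. Since $H_0=1$ and $H_k=0$ for $k>T$, summation by parts in \eqref{eq:estimator} gives
\begin{equation}\label{eq:parts}
\wh\lambda-\lambda=\sum_{k=0}^\infty D_k(\zeta_k-\lambda),
\end{equation}
where all terms with $k>T$ vanish. From $\E(H_k)=1$ and $\E(H_k^2)=\E(H_kH_{k+1})=\varpi_k$ we get
\[
\E(D_k)=0,\qquad \E(D_k^2)=v_k .
\]
If $j<k$, then $D_j$ equals the constant $-v_j$ on $\{T\ge k\}$, and $D_k$ vanishes off this event. Hence $\E(D_jD_k)=-v_j\E(D_k)=0$.

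Terms with $v_k=0$ are zero almost surely. Because $T$ is independent of $(\zeta_k)$, the remaining terms of \eqref{eq:parts} have mean zero, are orthogonal, and have second moments $v_k\E((\zeta_k-\lambda)^2)$. By \eqref{eq:sum} the series converges in $L^2$, necessarily to its pointwise sum $\wh\lambda-\lambda$. That sum therefore has mean zero and second moment equal to the sum in \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f(h):=p(s_\obs+h|\theta)\,\one\{s_\obs+h\in B\}$ and $\lambda:=f(0)=p(s_\obs|\theta)$. There is a constant $C$ such that, for all $h\in\R^d$,
\[
0\le f(h)\le C\qquad\text{and}\qquad|f(h)-\lambda-h'\nabla f(0)|\le C|h|^2 .
\]
The second bound holds near $0$ by Taylor's theorem, and away from $0$ because $f$ is bounded. Now $\zeta_k-\eta_k$ is an average of $n_k$ independent and identically distributed terms. Substituting $h=\eps_kx$ and using (A1),
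\begin{align*}
|\E(\zeta_k-\eta_k)-\lambda|
&=\Big|\int K(x)\big(f(\eps_kx)-\lambda-\eps_kx'\nabla f(0)\big)\dd x\Big|\le C\sigma_K^2\eps_k^2,\\
\V(\zeta_k-\eta_k)
&\le\frac1{n_k\eps_k^d}\int K^2(x)f(\eps_kx)\,\dd x\le\frac{CR_K}{n_k\eps_k^d}.
\end{align*}
Since $v_k\le\varpi_{k+1}$, (A3) yields
\begin{equation}\label{eq:near}
\sum_{k=0}^\infty v_k\,\E\big((\zeta_k-\eta_k-\lambda)^2\big)<\infty .
\end{equation}
By $(a+b)^2\le2a^2+2b^2$, \eqref{eq:tail} and \eqref{eq:near} imply \eqref{eq:sum}, and Proposition~\ref{prop:debias} proves case (c).

In case (a), take $B=\R^d$, so that $\eta_k=0$. In case (b), let $B$ have radius $1$ and put $A:=\sup_x|x|^{d+2}K(x)$. Then $K_\eps(h)\le A\eps^2$ for $|h|\ge1$, so $\eta_k^2\le A^2\eps_k^4$, and \eqref{eq:tail} follows from (A3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Write $\wh\lambda=\wh p(s_\obs|\theta)$ and $\lambda=p(s_\obs|\theta)$. Let $\E_T$ denote conditional expectation given $(\zeta_k)$, that is, averaging over $T$ alone, and put $L:=\E_T(\wh\lambda)$. The identity \eqref{eq:parts} is algebraic, so it also holds with $L$ in place of $\lambda$:
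\[
\wh\lambda-L=\sum_{k\le m}D_k(\zeta_k-L)+Q_m,\qquad Q_m:=\sum_{k>m}D_k(\zeta_k-L).
\]
Applying $\E_T$ to the first equation gives $\E_T(Q_m)=0$. Also, $Q_m$ vanishes off $\{T>m\}$, and $D_0,\dots,D_m$ are constant on this event. So $Q_m$ is orthogonal to each of them under $\E_T$, and
\[
\sum_{k\le m}v_k(\zeta_k-L)^2\le\E_T\big((\wh\lambda-L)^2\big).
\]
Taking expectations and letting $m\to\infty$ gives $\sum_kv_k\E((\zeta_k-L)^2)\le\V(\wh\lambda)<\infty$. The bound \eqref{eq:near} used only (A1)--(A3), and combining the two gives
\begin{equation}\label{eq:shifted}
\sum_{k=0}^\infty v_k\,\E\big((\eta_k+\lambda-L)^2\big)<\infty .
\end{equation}
Since $\eta_k\ge0$, every expectation here is at least $\E(\max(\lambda-L,0)^2)$. But $\sum_kv_k=\infty$ because $\varpi_k\to\infty$, so $L\ge\lambda$ almost surely. Unbiasedness says that $\E(L)=\lambda$. Hence $L=\lambda$ almost surely, and \eqref{eq:shifted} is \eqref{eq:tail}.
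\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
Parts (i) and (ii) use the standard argument for a ratio estimator, as in \citet{TK}. Conditioning on $\theta_1$ gives $\E(\wh w_1)=p(s_\obs)$ and $\E(\varphi_1\wh w_1)=p(s_\obs)\mu$, so the strong law of large numbers proves (i). The variables $X_i:=(\varphi_i-\mu)\wh w_i$ are independent and identically distributed, with mean zero and variance $p(s_\obs)^2\sigma_\varphi^2$, and
\[
\sqrt M(\wh\mu-\mu)=\frac{M^{-1/2}\sum_iX_i}{\wh p(s_\obs)} .
\]
The central limit theorem and Slutsky's theorem give (ii).

For (iii), note that $(\varphi_i-\wh\mu)\wh w_i=X_i-(\wh\mu-\mu)\wh w_i$ and that $M^{-1}\sum_iX_i^2\to p(s_\obs)^2\sigma_\varphi^2$ almost surely. By the triangle inequality in $\R^M$, it is enough that
\[
U_M:=(\wh\mu-\mu)^2\,\frac1M\sum_{i=1}^M\wh w_i^2
\]
tends to zero. If $\E(\wh w_1^2)<\infty$, this holds almost surely by (i) and the strong law. In general,
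\[
U_M\le M(\wh\mu-\mu)^2\cdot\frac{\max_{i\le M}|\wh w_i|}{M}\cdot\frac1M\sum_{i=1}^M|\wh w_i| .
\]
The first factor is bounded in probability by (ii). The third converges almost surely to a finite limit. This forces $|\wh w_M|/M\to0$, so the second factor tends to zero almost surely. Thus $U_M\to0$ in probability.
\end{proof}

\end{document}
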